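# How Far a Perturbation Region Can Take You: Tight Round Complexity of Restricted SAM in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated variants of sharpness-aware minimization (SAM) evaluate local gradients at perturbed points, and Restricted SAM confines these perturbations to a chosen region. Their convergence guarantees treat the perturbation as an error and ignore the shape of the region. We determine, up to universal constants, the best worst-case rate that a compact convex region $\mathcal D$ allows. The server is arbitrary, and perturbations may depend on earlier rounds and on the client's unperturbed gradients.

Suppose that the losses are $L$-smooth, their Hessians are $\tau$-similar, and client gradients deviate from the global gradient within a symmetric convex set $\mathcal Z$. The optimal error after $T$ rounds is then of order $L_{\mathcal D}/T$ for nonconvex stationarity and $L_{\mathcal D}/T^2$ for convex minimization, where

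$$L_{\mathcal D}=\min\{L,\ \tau+\Lambda\},\qquad \Lambda=\inf\{\lambda>0:\ \mathcal Z\subseteq\lambda(\mathcal D-\mathcal D)\}.$$

We assume exact gradients, full participation and sufficiently many local steps. The lower bound needs high dimension, an even number of clients, and a set $\mathcal Z$ containing a ball whose radius is the final gradient scale. It covers deterministic methods and norm-bounded randomized ones. When $L_{\mathcal D}<L$, an optimal perturbation grows linearly along the client's last aggregation displacement. The ascent rules of FedSAM and FedRSAM miss this gain: on convex losses with identical Hessians and for large $T$, their worst-case error is at least of order $L/T^2$, whichever server is used.

## 1 Introduction

Local training saves communication in federated learning (FL), but under heterogeneous data it also moves the clients apart [McMahan et al., 2017, Karimireddy et al., 2020]. One family of remedies follows SAM [Foret et al., 2021] and changes only the point at which each local gradient is evaluated. FedSAM perturbs that point within a ball [Qu et al., 2022]. Wen et al. [2026] argue that the region should reflect the geometry of aggregation. Their FedRSAM uses a cone built from the last global update and the variance of the client models.

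This proposal raises a basic question: *which perturbation regions reduce the number of communication rounds, and by how much?* The analysis of FedRSAM leaves it open. Its convergence theorem sees the region only through an additive error $L^2\rho^2$, where $\rho$ is the radius. Its comparison of the cone with the sphere concerns uniformly sampled perturbations, and the authors note that this implies no faster convergence.

We answer the question for a broad class of methods. Under local training, client $i$ drifts with velocity $-(\nabla F_i-\nabla F)$. A perturbation moving at the opposite velocity keeps the evaluation point on course until the perturbation reaches the boundary of $\mathcal D$. This buys a total local stepsize of about $1/\Lambda$ per round. Our main result is that no choice of perturbations, local stepsizes or server optimizer buys more.

Under the conditions listed in the abstract, our contributions are as follows.

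- **A tight rate for every compact convex region** (Theorem 1). The region matters only through $\Lambda$. For a ball of radius $\rho$ and gradient disagreement at most $\sigma$, the smoothness constant is replaced by $\min\{L,\tau+\sigma/(2\rho)\}$. When $\tau$ is small, a larger radius therefore saves communication.
- **A lower-bound construction for arbitrary servers.** Its clients differ only by linear terms, so local and global curvature agree everywhere. New descent directions are visible only in a thin slab, which drifting clients cross quickly.
- **An impossibility result for ascent rules** (Theorem 2). Suppose that, within each round, the perturbation is a fixed Lipschitz function of the current gradient, as in FedSAM and FedRSAM. On convex losses and for large $T$, the worst-case rate is then no better than that of accelerated gradient descent without local steps.

## 2 Related Work

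**Heterogeneity and Lower Bounds.** Control variates remove client drift [Karimireddy et al., 2020]. With unrestricted corrections, Hessian similarity gives rates of order $\tau/T$ for nonconvex losses [Patel et al., 2022] and $\tau/T^2$ for convex losses [Kovalev et al., 2022, Jiang et al., 2024]. Tovmasyan et al. [2026] prove sharp unaccelerated rates for SCAFFOLD itself. Our upper bound is a reduction to such corrected steps, and its descent estimates follow these works.

Algorithm-independent round lower bounds [Arjevani and Shamir, 2015, Patel et al., 2022] vanish at $\tau=0$ under unlimited local computation, because one correction then makes the clients identical. Patel et al. [2026] prove a lower bound at $\tau=0$, but for vanilla Local SGD with plain averaging. Charles and Konečný [2021] and Wang [2026] quantify the trade-off between fixed-point bias and conditioning for fixed local rules.

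**Perturbations in Federated Learning.** The guarantees of Qu et al. [2022] and Wen et al. [2026] require a radius that shrinks with $T$. FedLESAM estimates a global perturbation from past models [Fan et al., 2024]. The idea that a displacement can offset drift is not ours. Dandi et al. [2022] displace each client once along its gradient disagreement, and observe that SCAFFOLD accumulates such displacements step by step. Lim et al. [2025] show by a small-stepsize expansion that FedSAM cancels part of the drift term. To our knowledge, no earlier result gives matching bounds in terms of the size or shape of the region.

Our lower bounds use resisting oracles and maxima of affine functions [Nemirovski and Yudin, 1983], smoothing [Guzmán and Nemirovski, 2015], random hidden directions [Woodworth and Srebro, 2016], nonconvex chains [Carmon et al., 2020], and the even–odd split of Arjevani and Shamir [2015]. The new ingredient is a gate that the client's own drift closes.

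## 3 Revisiting Restricted SAM in FL

**FL Problem Setup.** We minimize $F=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$ using exact gradients. Let $\mathbb B$ be the Euclidean unit ball, and let $\mathcal Z\neq\{0\}$ be compact, convex and symmetric about the origin.

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Disagreement set). $\nabla F_i(\theta)-\nabla F(\theta)\in\mathcal Z$ for all $i$ and $\theta$.

**Assumption 3** (Hessian similarity). Each $\nabla F_i-\nabla F$ is $\tau$-Lipschitz.

Taking $\mathcal Z=\sigma\mathbb B$ and $\tau=2L$ recovers the smoothness and heterogeneity assumptions of Wen et al. [2026]. We treat two settings together, each with a reference rate $R$ and a gradient scale $\nu$.

| Setting | Further assumption | Error of output $\hat\theta$ | $R(\lambda)$ | $\nu(\lambda)$ |
|---|---|---|---|---|
| Nonconvex | $F(0)-\inf F\le\Delta$ | $\lVert\nabla F(\hat\theta)\rVert^2$ | $\lambda\Delta/T$ | $\sqrt{\lambda\Delta/T}$ |
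| Convex | each $F_i$ is convex, and $F$ has a minimizer $\theta^\star\in B\mathbb B$ | $F(\hat\theta)-F(\theta^\star)$ | $\lambda B^2/T^2$ | $\lambda B/T$ |

**Perturbation Methods.** A *method with region $\mathcal D$* runs for $T$ rounds. In each round, client $i$ receives a starting point $\theta_{i,0}$ and performs

$$\theta_{i,k+1}=\theta_{i,k}-\eta_{i,k}\nabla F_i(\theta_{i,k}+\delta_{i,k}),\qquad \delta_{i,k}\in\mathcal D,\quad \eta_{i,k}\ge0,\quad 0\le k<K. \tag{1}$$

It also evaluates the *plain gradients* $\nabla F_i(\theta_{i,k})$. The *history* consists of all points, loss values and gradients of all clients in completed rounds. Decisions obey two rules.

1. The starting points and the final output are arbitrary functions of the history.
2. The pair $(\delta_{i,k},\eta_{i,k})$ is an arbitrary function of the history and of client $i$'s plain gradients at steps $0,\dots,k$ of the current round.

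The method knows all problem parameters. A randomized method may also use a random seed.

Clients may thus keep state and receive different starting points, and the server sees their entire trajectories. FedAvg, FedSAM, FedLESAM and FedRSAM are methods with region $\rho\mathbb B$, under any server optimizer.

For a compact convex $\mathcal D\ni0$, define

$$\Lambda=\inf\{\lambda>0:\mathcal Z\subseteq\lambda(\mathcal D-\mathcal D)\}\in(0,\infty],\qquad L_{\mathcal D}=\min\{L,\tau+\Lambda\}. \tag{2}$$

Geometrically, $1/\Lambda$ is the largest $\gamma$ such that $\mathcal D$ contains a translate of the segment $[0,\gamma b]$ for every $b\in\mathcal Z$.

## 4 Proposed Algorithm: Ramped Perturbations in FL

### 4.1 Method

If $L_{\mathcal D}=L$, we use gradient descent or Nesterov's method on $F$, without perturbations. Otherwise we set $\gamma=1/(4L_{\mathcal D})$ and repeat the following two-round stage.

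**Algorithm 1** (One stage at the global point $\theta$)

1. *Probe round.* Each client computes $\theta_i=\theta-\gamma\nabla F_i(\theta)$. With $\bar\theta$ the average of these points, client $i$'s aggregation displacement is $a_i=\bar\theta-\theta_i$.
2. Choose $p_i\in\mathcal D$ such that $p_i+a_i\in\mathcal D$.
3. *Ramp round.* Start from $\theta_{i,0}=\theta-p_i$ and run (1) with $\eta=\gamma/K$ and $\delta_{i,k}=p_i+\frac kKa_i$.
4. Return $\tilde\theta_{i,K}=\theta_{i,K}+p_i+a_i$.

Step 2 is possible because

$$a_i=\gamma\big(\nabla F_i(\theta)-\nabla F(\theta)\big)\in\gamma\mathcal Z\subseteq\tfrac14(\mathcal D-\mathcal D).$$

Convexity of $\mathcal D$ then gives $\delta_{i,k}\in\mathcal D$. If $\mathcal D$ is symmetric, we can take $p_i=0$, and all clients start from the same model.

In the nonconvex setting, the next stage starts at $\tilde\theta_{1,K}$. In the convex setting, the server applies Nesterov's scheme to the average of the returned points. Appendix B gives the details.

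Note that $a_i=\gamma\nabla F_i(\theta)+(\bar\theta-\theta)$. This is a local ascent direction plus a forward aggregation direction, the same two ingredients as in FedRSAM. Here the gradient is frozen, and the amplitude grows during the round.

### 4.2 Theoretical Insight

Throughout, $c>0$ denotes a universal constant.

**Theorem 1** (Optimal rate of a region). *Let $\mathcal D\ni0$ be compact and convex, and let $T\ge2$. The following hold in both settings under Assumptions 1–3.*

*(a) If $K\ge L/L_{\mathcal D}$, the method of Section 4.1 has error at most $144\,R(L_{\mathcal D})$ on every instance.*

*(b) Let $K\ge1$ be arbitrary, $N$ even, $d\ge10NKT$, and $\mathcal Z\supseteq\nu(L_{\mathcal D})\mathbb B$. Every deterministic method with region $\mathcal D$ has error at least $c\,R(L_{\mathcal D})$ on some instance.*

The condition on $\mathcal Z$ says that clients may disagree, in every direction, by as much as the gradient scale at the target accuracy. For $\mathcal Z=\sigma\mathbb B$, it reads $T\ge L_{\mathcal D}\Delta/\sigma^2$ in the nonconvex setting and $T\ge L_{\mathcal D}B/\sigma$ in the convex one.

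We next ask whether the ascent step of SAM attains this rate. Fix $\mathcal Z=\sigma\mathbb B$. Call a method *$\ell$-reactive* if

$$\delta_{i,k}=\pi_i\big(\nabla F_i(\theta_{i,k})\big),$$

where the map $\pi_i$ is chosen from the history at the start of each round and is $\ell$-Lipschitz on $\{g:\sigma/2\le\|g\|\le3\sigma/2\}$. The size of the perturbation is unrestricted.

A perturbation held fixed during a round is $0$-reactive. With fixed hyperparameters, FedSAM and FedRSAM are $\ell$-reactive for an $\ell$ independent of $T$, $K$ and $d$ (Appendix A.4).

**Theorem 2** (Limits of ascent rules). *Let $\mathcal Z=\sigma\mathbb B$, $\tau=0$, $N$ even and $d\ge10NKT$. Consider deterministic methods with any server and any nonnegative local stepsizes.*

*(a) Every $\ell$-reactive method has worst-case error at least $c\,R(L)$, provided that $T\ge(1+\ell L)LB/\sigma$ in the convex setting, or $\sigma\ge2(1+\ell L)\sqrt{L\Delta}$ in the nonconvex setting.*

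*(b) In the convex setting, the FedSAM rule $\pi_i(g)=\rho g/\|g\|$ with $0\le\rho\le B$ has worst-case error at least $c\min\{LB^2/T^2,\ \sigma B/T\}$ for every $T\ge1$.*

**Proposition 1** (Randomized methods). *Theorems 1(b) and 2 also hold for the expected error of randomized methods whose starting points, perturbations and output have norm at most $M$, provided that $d$ satisfies the polynomial bound in Lemma 1(b).*

The lower bounds are proved in Appendix A and the upper bound in Appendix B.

## 5 Consequences for Region Design

The following statements hold under the conditions of Theorems 1 and 2.

**The Radius Buys Communication.** Let $\tau=0$, $\mathcal Z=\sigma\mathbb B$ and $\mathcal D=\rho\mathbb B$, with $\sigma/L\le\rho\le B$. The optimal convex error is of order $\sigma B^2/(\rho T^2)$, however large $L$ is. For large $T$, FedSAM and FedRSAM are worse by a factor of order at least $L\rho/\sigma$. When $L\ge\sigma T/B$, the error of FedSAM is at least of order $\sigma B/T$.

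**Which Restrictions Are Free.** For a general $\mathcal Z$, let $\sigma=\max_{b\in\mathcal Z}\|b\|$. The ball $\rho\mathbb B$ has $\Lambda=\sigma/(2\rho)$. A symmetric convex subregion has the same $\Lambda$ exactly when it contains $(\rho/\sigma)\mathcal Z$. The part of the ball that matters is therefore a scaled copy of the disagreement set. A region inside a fixed hyperplane has $\Lambda=\infty$ and gives no gain.

**The Best Box.** If $\mathcal Z=\prod_j[-z_j,z_j]$ and $\mathcal D=\prod_j[-s_j,s_j]$, then $\Lambda=\max_jz_j/(2s_j)$. Under the budget $\sum_js_j^2\le\rho^2$, this is minimized by $s_j\propto z_j$. This supports FedRSAM's choice to scale each coordinate by the spread of the clients.

**Similarity Is Necessary.** If $\tau\ge L$, then $L_{\mathcal D}=L$ for every region. Smoothness and bounded heterogeneity alone cannot yield a speedup in this regime.

## 6 Conclusion

The optimization value of a perturbation region is set by the length of its chords along the directions in which clients disagree. A linear ramp attains this value, while the ascent rules of FedSAM and FedRSAM can miss it by an arbitrarily large factor.

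**Limitations.** These are worst-case results with exact gradients, and they say nothing about generalization. The class (1) excludes multi-step inner maximization and additive terms such as client momentum or proximal penalties. We do not determine the optimal rate when $\mathcal Z\not\supseteq\nu(L_{\mathcal D})\mathbb B$.

## A Proofs of the Lower Bounds

Fix $\lambda>0$ and put $n=8T+4$. Define the tolerance

$$r=\frac{B}{8n^{3/2}}\quad\text{(convex)},\qquad r=\frac1{13}\sqrt{\frac{\Delta}{\lambda T}}\quad\text{(nonconvex)}.$$

Given a unit vector $w$ and a vector $b$, we choose orthonormal vectors $u_1,\dots,u_n$ orthogonal to both. The *coordinates* of $\theta\in\mathbb R^d$ are $x_j=\langle u_j,\theta\rangle$ and $y=\langle w,\theta\rangle$. Every loss below is a fixed function of $(x,y)$ plus a multiple of $\langle b,\theta\rangle$.

The *index* of a gradient is the largest $j$ for which its $u_j$-component is nonzero, or $0$ if there is none.

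### A.1 Hidden Directions Cannot Be Guessed

Call the starting points, perturbations and output the *chosen vectors*. There are $q=NT(K+1)+1$ of them. A run is *guess-free* if the following holds for every $m$: whenever all gradients available for choosing a vector have index at most $m$, that vector has $|x_j|\le r$ for all $j>m$.

**Lemma 1.** *(a) For a deterministic method and $d\ge n+q+2$, some choice of $u_1,\dots,u_n$ makes the run guess-free.*

*(b) Suppose that a randomized method chooses vectors of norm at most $M$. Let $D=\lceil2nq(1+M/r)^2\rceil$ and $d\ge nD+2$. Then some choice of $u_1,\dots,u_n$ makes the run guess-free with probability at least $1/2$.*

*Proof.* Let $S_j$ be the collection of decisions whose available gradients all have index below $j$. Every decision that precedes a member of $S_j$, either in an earlier round or on the same client, also belongs to $S_j$.

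The coordinates of all iterates and gradients follow recursively from the stepsizes and the coordinates of the chosen vectors. A gradient of index below $j$ is determined by its coordinates together with $u_1,\dots,u_{j-1},w,b$. Hence, for a fixed seed, we can generate the decisions in $S_j$ one after another from these vectors. The only further information needed is the inner product of each generated vector with $u_j,\dots,u_n$.

(a) For $j=1,\dots,n$, generate $S_j$ with all these inner products answered by zero. Choose $u_j$ orthogonal to the generated vectors and to $w,b,u_1,\dots,u_{j-1}$. With this choice, the generation of $S_{j+1}$ reproduces the decisions in $S_j$. Thus $u_j,\dots,u_n$ are all orthogonal to the vectors of $S_j$. All answers were correct, and the run is guess-free.

(b) Take mutually orthogonal $D$-dimensional subspaces $E_1,\dots,E_n$ of $\{w,b\}^\perp$. Draw each $u_j$ independently and uniformly from the unit sphere of $E_j$. Condition on the seed and on all directions except $u_j$.

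The vectors of $S_j$ are then at most $q$ adaptive linear measurements of $u_j$. Project them onto $E_j$ and orthonormalize them in order. By rotational invariance, the resulting measurements are distributed as the first coordinates of a uniform unit vector. The projection of $u_j$ onto their span therefore has expected squared norm at most $q/D$.

By Markov's inequality, some vector of $S_j$ has $|x_j|>r$ with probability at most $qM^2/(Dr^2)\le1/(2n)$. A union bound over $j$, followed by averaging over the directions, proves the claim. □

For $N\ge2$, the condition $d\ge10NKT$ implies $d\ge n+q+2$.

### A.2 Crossing the Gate

Call a point *$m$-quiet* if $|x_j|\le3r$ for all $j>m$. A function $f(x,y)$ is a *gated chain* with slope $s$ and half-width $h>0$ if it has two properties.

- **(G1)** Everywhere, $|\partial_yf|\le s$ and $|\partial_jf|\le\lambda r$ for all $j$.
- **(G2)** At an $m$-quiet point, $\nabla f$ has index at most $m+1$. If also $|y|>h$, it has index at most $m$.

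**Lemma 2** (Crossing lemma). *Let $f$ be a gated chain, and let $F_i(\theta)=f(x,y)+(-1)^i\langle b,\theta\rangle$. Consider a guess-free run in which, for each client and round, the numbers $\langle w,\delta_{i,k}\rangle$ lie in some interval of length $W$. If*

$$\beta:=\langle w,b\rangle\ \ge\ s+\lambda(2h+W), \tag{3}$$

*then the output has $|x_j|\le r$ for all $j>4T$.*

*Proof.* It suffices to show that each round raises the largest gradient index by at most four. Fix a client and a round. Let $I$ be the interval in the hypothesis, and put $y_k=\langle w,\theta_{i,k}\rangle$. Then

$$y_{k+1}-y_k=-\eta_{i,k}\big(\partial_yf+(-1)^i\beta\big),$$

with the derivative taken at the perturbed point. By (G1) and (3), the sequence $y_k$ is monotone and $|y_{k+1}-y_k|\ge\eta_{i,k}(\beta-s)$.

Consider the sets $\{k:y_k\in[-h,h]\}$ and $\{k:y_k\in[-h,h]-I\}$. Each consists of consecutive steps. In each, the stepsizes of all steps except the last sum to at most

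$$\frac{2h+W}{\beta-s}\le\frac1\lambda. \tag{4}$$

Their union splits into at most two disjoint blocks of consecutive steps, each satisfying the same bound.

At any moment, let $m$ be the largest index among the gradients in the history and those that this client has computed so far. For $j>m$, the current iterate has the same coordinate $x_j$ as the starting point, so $|x_j|\le r$.

*A step outside the blocks.* Both the iterate and the perturbed point have $|y|>h$. By (G2), the plain gradient has index at most $m$. Since the run is guess-free, the perturbed point is $m$-quiet, so its gradient also has index at most $m$.

*A block.* Take $m$ at the start of the block. By (G1) and (4), every iterate at which a step of the block begins has $|x_j|\le2r$ for $j>m$. All plain gradients in the block therefore have index at most $m+1$. Hence the perturbations have $|x_j|\le r$ for $j>m+1$, and the perturbed points are $(m+1)$-quiet. Their gradients have index at most $m+2$.

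Each of the two blocks thus adds at most two to the index, and the other steps add nothing. □

### A.3 The Hard Functions

Call $f_1(x),f_2(x)$ an *alternating pair* if $\nabla f_i$ has index at most $m$ whenever $m\equiv i\pmod 2$ and $|x_j|\le2r$ for all $j>m$.

Call a function *hard* if it satisfies the $\Delta$ or $B$ condition of the setting and has error at least $c\,R(\lambda)$ at every point with $|x_j|\le r$ for all $j>4T$.

**Lemma 3.** *In each setting there exist the following $\lambda$-smooth functions, all convex in the convex setting:*

*(a) a hard gated chain $f$ with $s+2\lambda h\le\nu(\lambda)$;*

*(b) an alternating pair with hard average and $\|\nabla f_1-\nabla f_2\|\le2\nu(\lambda)$ everywhere.*

*Proof in the convex setting.* (a) Set $G=\lambda r$, $s=\lambda B/(2n)$ and $h=B/n$, so that $s+2\lambda h=2.5\lambda B/n\le\nu(\lambda)$. Writing $z=(x,y)$, define

$$\Psi(z)=\max\Big\{\max_{1\le j\le n}G(x_j-8rj),\ \ s|y|-8nGr\Big\},\qquad f(z)=\min_{z'}\Big\{\Psi(z')+\frac\lambda2\|z-z'\|^2\Big\}.$$

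The Moreau envelope $f$ is convex and $\lambda$-smooth, and it has the same minimum and minimizers as $\Psi$. The minimum $-8nGr$ is attained at $x_1=\dots=x_n=-8nr$, $y=0$, a point of norm $B$.

Let $g=\nabla f(z)$. The inner minimum is attained at $z'=z-g/\lambda$, and $g$ is a convex combination of the gradients of the affine pieces active at $z'$. Therefore

$$0\le g_j\le G,\qquad \|g_x\|\le G=\frac{s}{4\sqrt n},\qquad \|g\|\le s. \tag{5}$$

This gives (G1), as well as $x_j-r\le x_j'\le x_j$ and $|y'-y|\le B/(2n)$.

Let $z$ be $m$-quiet with $m<n$. At $z'$, piece $m+1$ has value in $[-(8m+12)Gr,\,0)$. Each piece $j\ge m+2$ has value at most $-(8m+13)Gr$, so it is inactive. If $|y|>h$, then

$$s|y'|>\frac{\lambda B^2}{4n^2}>\frac{\lambda B^2}{8n^2}=8nGr,$$

so $\Psi(z')>0$ and piece $m+1$ is inactive too. This proves (G2).

At a $4T$-quiet point, $f(z)\ge\Psi(z')\ge-(32T+12)Gr\ge-4nGr$. The error there is at least $4nGr=\lambda B^2/(16n^2)$. Since $n\le12T$, the function is hard.

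(b) Put $x_0=8nr$. Let $H(t)=t^2/2$ for $0\le t\le B/n$, extended affinely with slope $B/n$. Define

$$f_i(x)=\frac\lambda2H\Big(\big\|\big((x_{j-1}-x_j-4r)_+\big)_{1\le j\le n,\ j\equiv i}\big\|\Big).$$

The function $v\mapsto H(\|v_+\|)$ is convex, and its gradient is the projection onto $\{p\ge0:\|p\|\le B/n\}$. The inner difference map has operator norm at most $\sqrt2$. Hence $f_i$ is convex and $\lambda$-smooth, with $\|\nabla f_i\|\le\lambda B/n\le\nu(\lambda)$.

If $m\equiv i$, each term with $j>m$ has $j\ge m+2$. Such a term contributes no gradient when $|x_{j-1}|,|x_j|\le2r$. The pair is therefore alternating.

Both functions vanish at $(x_0,\dots,x_0)$, which has norm $B$. If $x_n\le r$, the $n$ positive parts sum to at least $3nr$, so their Euclidean norm is at least $3B/(8n)$. One parity class then has norm at least $B/(4n)$. This gives $(f_1+f_2)/2\ge\lambda B^2/(128n^2)$. □

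*Proof in the nonconvex setting.* Fix smooth scalar functions with the following properties.

- $\omega(0)=0$ and $-1\le\omega'\le0$, with $\omega'=0$ on $[-1,1]\cup[4,\infty)$ and $\omega'=-1$ on $(-\infty,-2]\cup[2,3]$. In particular, $\omega\ge-3$.
- $\varphi$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$.
- $\kappa\ge0$ vanishes outside $(-3,3)$, and $\kappa(t)=3-t$ on $[-2,2]$.
- $\psi$ is nondecreasing, $\psi(t)=t$ on $[0,5]$, and $\psi$ is constant on $[6,\infty)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.

With $x_0=3$ and $x_{n+1}=0$, and with sums over $1\le j\le n$, put

$$P=\sum_j\varphi(x_{j+1})\kappa(x_j),\qquad Q_i=\sum_{j\equiv i}\varphi(x_{j-1})\kappa(x_j),\qquad Q=Q_1+Q_2,$$

$$f^0=A\sum_j\omega(x_j)+P+\chi(y)\psi(Q)+A\sqrt{1+y^2},\qquad f_i^0=A\sum_j\omega(x_j)+P+2\psi(Q_i).$$

*Regularity.* The functions $P,Q,Q_i$ have bounded partial derivatives and tridiagonal Hessians with bounded entries. They are therefore $C$-smooth for a universal $C$. Since $Q\ge0$, smoothness gives $\|\nabla Q\|^2\le2CQ$. As $\psi'$ and $\psi''$ vanish beyond $6$, the value, gradient norm and Hessian norm of $\psi(Q)$ are bounded by universal constants. The same holds for $\psi(Q_i)$.

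Let $C_1$ be a universal bound on the partial derivatives of $P+\chi\psi(Q)$ and $P+\psi(Q_1)+\psi(Q_2)$. Set $A=2(C_1+1)$. Then a universal $C_0$ bounds the partial derivatives and smoothness constants of $f^0,f_1^0,f_2^0$, as well as $\|\nabla f_1^0-\nabla f_2^0\|$. Enlarging $C_0$ if needed, the initial gaps of $f^0$ and $(f_1^0+f_2^0)/2$ are at most $3An+3\le C_0n$.

*Chain structure.* Whenever $|x_j|<2$,

$$\partial_jf^0=A\omega'(x_j)-\varphi(x_{j+1})-\chi(y)\psi'(Q)\varphi(x_{j-1}). \tag{6}$$

For $f_i^0$, the factor $\chi(y)\psi'(Q)$ is replaced by $2\psi'(Q_i)$ if $j\equiv i$, and by $0$ otherwise.

Suppose that $|x_j|\le1$ for all $j>m$. For those $j$, the first two terms of (6) vanish. The third can be nonzero only for $j=m+1$. For $f^0$ this also requires $|y|<2$, and for $f_i^0$ it requires $m+1\equiv i$.

*Large gradient.* We show that $\|\nabla f^0\|\ge1$ whenever $|x_n|\le1$. If $|y|\ge1$, then $|\partial_yf^0|\ge A/\sqrt2-C_1\ge1$. If some $x_j$ with $1\le j\le n$ lies in $(-\infty,-2]\cup[2,3]$, then $\partial_jf^0\le-A+C_1\le-1$.

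Otherwise $\chi(y)=1$, and each coordinate is either *low* ($|x_j|<2$) or *high* ($x_j>3$). At a low coordinate, all three terms of (6) are nonpositive. If a low $x_j$ is followed by a high $x_{j+1}$, the second term equals $-1$. If this never happens, let $j$ be the first low coordinate, which exists because $x_n$ is low. All later coordinates are then low, so $Q=\kappa(x_j)\le5$ and the third term equals $-1$.

The same cases, without the one for $y$, apply to $(f_1^0+f_2^0)/2$.

*Scaling.* Define $f(z)=(3\lambda r^2/C_0)\,f^0(z/(3r))$, and scale $f_1^0,f_2^0$ in the same way. The resulting functions are $\lambda$-smooth. The function $f$ is a gated chain with $s=\lambda r$ and $h=6r$, so $s+2\lambda h=13\lambda r=\nu(\lambda)$. The pair is alternating, with $\|\nabla f_1-\nabla f_2\|\le\lambda r$.

For $f$ and for $(f_1+f_2)/2$, the initial gap is at most $3n\lambda r^2\le\Delta$. When $|x_n|\le r$, the squared gradient norm is at least $(\lambda r/C_0)^2=R(\lambda)/(13C_0)^2$. Both functions are therefore hard. We also record that

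$$\|\nabla f\|\le\lambda r\sqrt{n+1}\le\sqrt{\lambda\Delta}. \tag{7}$$

This completes the proof. □

### A.4 Proofs of the Theorems

In each proof, we choose the directions $u_j$ by Lemma 1(a).

*Proof of Theorem 1(b).* Set $\lambda=L_{\mathcal D}/4$, so that $\nu(L_{\mathcal D})\ge2\nu(\lambda)$.

*Case $\Lambda>L_{\mathcal D}/2$.* Here $\mathcal Z\not\subseteq2\lambda(\mathcal D-\mathcal D)$. By strict separation, there is a unit vector $w$ with

$$\beta:=\max_{b\in\mathcal Z}\langle w,b\rangle>2\lambda W,\qquad W:=\max_{\delta,\delta'\in\mathcal D}\langle w,\delta-\delta'\rangle.$$

The ball contained in $\mathcal Z$ gives $\beta\ge2\nu(\lambda)$. Averaging the two bounds yields $\beta\ge\lambda W+\nu(\lambda)$, which implies (3) for the function $f$ of Lemma 3(a).

Let $b\in\mathcal Z$ attain $\beta$, and use the losses of Lemma 2. Since $N$ is even, $F=f$ and $\nabla F_i-\nabla F=\pm b$. Assumptions 1–3 therefore hold, even with $\tau=0$. Lemma 2 and the hardness of $f$ give the bound.

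*Case $\Lambda\le L_{\mathcal D}/2$.* Here $\tau\ge L_{\mathcal D}/2\ge\lambda$. Give half of the clients $f_1$ and the other half $f_2$ from Lemma 3(b), with $b=0$ and any $w$. Then $\nabla F_i-\nabla F=\pm\frac12(\nabla f_1-\nabla f_2)$ is $\lambda$-Lipschitz and has norm at most $\nu(\lambda)$. Assumptions 1–3 hold.

Let $m$ be the largest index in the history. For a client holding $f_i$, choose $m'\in\{m,m+1\}$ with $m'\equiv i$. By induction on the local steps, all its evaluation points have $|x_j|\le2r$ for $j>m'$, and all its gradients have index at most $m'$. The index thus grows by at most one per round, and hardness gives the bound. □

*Proof of Theorem 2.* Take any unit vector $w$, let $b=\sigma w$, and use the losses of Lemma 2 with $f$ from Lemma 3(a). It remains to verify (3) with $\beta=\sigma$.

(a) Set $\lambda=L$ and $\Gamma=\sup\|\nabla f\|$. By (5), $\Gamma\le LB/(16T)$ in the convex setting. By (7), $\Gamma\le\sqrt{L\Delta}$ in the nonconvex setting. In both, the hypothesis gives $\Gamma\le\sigma/2$.

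All gradients of client $i$ lie within $\Gamma$ of $(-1)^ib$, where $\pi_i$ is $\ell$-Lipschitz. We may therefore take $W=2\ell\Gamma$. The right side of (3) is at most $\nu(L)+2\ell L\Gamma$, which is at most $\sigma$ by hypothesis.

(b) Set $\lambda=\min\{L,\sigma T/B\}$, so that $s\le\sigma/16$. By (5), every gradient $g$ of client $i$ has $|g_y|\ge\sigma/2$, with a fixed sign, and $\|g_x\|\le s/(4\sqrt n)$. Hence

$$0\le1-\frac{|g_y|}{\|g\|}\le\frac{\|g_x\|^2}{2g_y^2}\le\frac1n.$$

We may take $W=\rho/n\le B/n$. The right side of (3) is then at most $3.5\lambda B/n\le\sigma$. □

*Proof of Proposition 1.* The arguments above apply to every guess-free run. Using Lemma 1(b) in place of Lemma 1(a), each bound holds with probability at least $1/2$. Errors are nonnegative, so it holds in expectation with $c$ halved. □

**FedSAM and FedRSAM Are Reactive.** On $\{\|g\|\ge\sigma/2\}$, the map $g\mapsto\rho g/\|g\|$ is $2\rho/\sigma$ times the projection onto $(\sigma/2)\mathbb B$. It is therefore $(2\rho/\sigma)$-Lipschitz.

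In the notation of Wen et al. [2026, Eqs. (13)–(14)], FedRSAM forms

$$\big(\alpha^{(0)}\big)^2\big(1+2\eta_\alpha\langle\hat d_t,g\rangle\big)^2\hat d_t+P_{\perp,t}\,\Pi\big(z^{(0)}+\eta_zP_{\perp,t}\,g\big).$$

Here $\hat d_t$, $P_{\perp,t}$ and the box projection $\Pi$ are fixed by the history, and $\|\hat d_t\|,\|P_{\perp,t}\|\le1$. The result is then rescaled radially by $t\mapsto\min\{t,\rho t/(t+\varepsilon)\}$. This profile is increasing, concave and at most $t$, so the rescaling is $1$-Lipschitz. Including its FedSAM warm-up round, FedRSAM is therefore $\ell$-reactive with

$$\ell=\max\big\{2\rho/\sigma,\ \ 4(\alpha^{(0)})^2\eta_\alpha(1+3\eta_\alpha\sigma)+\eta_z\big\}.$$

## B Convergence Analysis

We prove Theorem 1(a). If $L_{\mathcal D}=L$, the classical bounds suffice. Gradient descent finds a point with $\|\nabla F\|^2\le2L\Delta/T$, and Nesterov's method has convex error at most $2LB^2/T^2$.

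Assume now that $L_{\mathcal D}=\tau+\Lambda$. Then $\tau\gamma\le1/4$ and $\eta=\gamma/K\le1/L$. We run $J=\lfloor T/2\rfloor\ge T/3$ stages.

**The Ramp Is a Control Variate.** Consider a stage at $\theta$. Put $e_i=F_i-F$ and

$$\Phi_i(v)=F_i(v)-e_i(\theta)-\langle\nabla e_i(\theta),v-\theta\rangle.$$

These functions are $L$-smooth and average to $F$. By Assumption 3,

$$|\Phi_i(v)-F(v)|\le\frac\tau2\|v-\theta\|^2,\qquad\|\nabla\Phi_i(v)-\nabla F(v)\|\le\tau\|v-\theta\|. \tag{8}$$

Let $\tilde\theta_{i,k}=\theta_{i,k}+p_i+\frac kKa_i$. Since $a_i/K=\eta\nabla e_i(\theta)$, update (1) becomes

$$\tilde\theta_{i,0}=\theta,\qquad\tilde\theta_{i,k+1}=\tilde\theta_{i,k}-\eta\nabla\Phi_i(\tilde\theta_{i,k}). \tag{9}$$

The evaluation points thus follow gradient descent on $\Phi_i$.

**Nonconvex Setting.** Let $g_k=\nabla\Phi_1(\tilde\theta_{1,k})$ and $S=\eta\sum_{k<K}\|g_k\|^2$. The descent lemma gives $\Phi_1(\tilde\theta_{1,K})\le F(\theta)-S/2$. Cauchy–Schwarz gives $\|\tilde\theta_{1,k}-\theta\|^2\le\gamma S$ for all $k\le K$. By (8),

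$$F(\tilde\theta_{1,K})\le F(\theta)-\frac{1-\tau\gamma}2S\le F(\theta)-\frac38S.$$

Start the first stage at $0$. The stage with the smallest $S$ has $S\le8\Delta/(3J)$. In that stage, output the point $\hat\theta=\tilde\theta_{1,k}$, $k<K$, with the smallest $\|g_k\|$. This choice is a function of the history, and $\|g_k\|^2\le S/\gamma$. Using (8) again,

$$\|\nabla F(\hat\theta)\|^2\le(1+\tau\gamma)^2\frac S\gamma\le\frac{50L_{\mathcal D}\Delta}{3J}\le50\,R(L_{\mathcal D}).$$

**Convex Setting.** Define

$$\theta^+=\frac1N\sum_i\tilde\theta_{i,K},\qquad g=\frac{\theta-\theta^+}\gamma,\qquad V=\frac1N\sum_i\|\tilde\theta_{i,K}-\theta^+\|^2.$$

Each step of (9) does not increase $\Phi_i$, and for every $u$ it satisfies

$$\Phi_i(\tilde\theta_{i,k+1})\le\Phi_i(u)+\frac{\|\tilde\theta_{i,k}-u\|^2-\|\tilde\theta_{i,k+1}-u\|^2}{2\eta}.$$

Averaging over $k$ and $i$ gives

$$\frac1N\sum_i\Phi_i(\tilde\theta_{i,K})\le F(u)+\langle g,\theta-u\rangle-\frac\gamma2\|g\|^2-\frac V{2\gamma}.$$

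To bound the left side from below, linearize each $\Phi_i$ at $\theta^+$. The vectors $\tilde\theta_{i,K}-\theta^+$ sum to zero, so convexity and (8) give the lower bound $F(\theta^+)-\tau\gamma\|g\|\sqrt V$. Young's inequality gives $\tau\gamma\|g\|\sqrt V\le\frac V{2\gamma}+\frac{\tau^2\gamma^3}2\|g\|^2$. Therefore

$$F(\theta^+)\le F(u)+\langle g,\theta-u\rangle-\frac\gamma4\|g\|^2\qquad\text{for all }u. \tag{10}$$

Let $\alpha_j=\gamma(j+1)/4$ and $A_j=\gamma j(j+1)/8$. Then $A_{j+1}=A_j+\alpha_j$ and $\alpha_j^2\le\gamma A_{j+1}/2$. Starting from $\hat\theta^0=v^0=0$, the server runs stage $j$ at

$$\theta^j=\frac{A_j\hat\theta^j+\alpha_jv^j}{A_{j+1}},$$

and sets $\hat\theta^{j+1}=\theta^+$ and $v^{j+1}=v^j-\alpha_jg$.

Write $E_j=F(\hat\theta^j)-F(\theta^\star)$. Add $A_j$ times (10) at $u=\hat\theta^j$ to $\alpha_j$ times (10) at $u=\theta^\star$. This gives

$$A_{j+1}E_{j+1}-A_jE_j\le\alpha_j\langle g,v^j-\theta^\star\rangle-\frac{\alpha_j^2}2\|g\|^2=\frac{\|v^j-\theta^\star\|^2-\|v^{j+1}-\theta^\star\|^2}2.$$

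Summing over $j<J$, the output $\hat\theta^J$ satisfies

$$E_J\le\frac{B^2}{2A_J}\le\frac{16L_{\mathcal D}B^2}{J^2}\le144\,R(L_{\mathcal D}).$$

This proves Theorem 1(a). □
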